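\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{THEOREM}
\newtheorem{lemma}[definition]{Lemma}
\newcommand{\proof}{\noindent{\bf Proof: }}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}
\title{Searching and Bargaining with Chains of Middlemen}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nguyen, Subramanian and Berry (2013) proved that their search and bargaining game has a limit stationary equilibrium when no two middlemen are linked. We prove existence for a single good on every finite directed network, cycles included. Middlemen may have any finite storage capacity, trade in lots at a constant cost per item, and lose stock; those who never buy start empty. In the equilibrium we construct, the market replicated $k$ times approaches its steady state exponentially fast, up to an error of order $k^{-1/2}$. An agent's gain from any deviation in this finite market is at most of order $k^{-1/2}$ plus the current distance from the steady state. The restriction to one good cannot be dropped: with two goods, existence can fail on a network of six nodes.
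\end{abstract}

\section{Introduction}

A crop may pass from a village collector to a wholesaler, an exporter and a retailer before it is eaten. A bond may pass through several dealers on its way between two investors. In such markets middlemen spend much of their time looking for other middlemen, and how long they look depends on the stock that those others hold.

\citet{NSB13} model search and bargaining on a network with a large population at each node. Their solution concept, the \emph{limit stationary equilibrium}, has two parts. Agents must bargain optimally given a steady state, and the random process generated by their trades must concentrate on that state as the population grows. Their main result (Theorem 3.5 there) is that such an equilibrium exists when every route contains at most one middleman, who holds at most one item. They leave three questions open: more general networks, loss of the good, and the relation to the game with finitely many players.

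This paper settles existence for the first two and gives an answer to the third in terms of approximate equilibria. We describe the findings in turn.

\subsection*{Chains of middlemen}

Without links between middlemen, the stock at each node evolves on its own and its steady state has a closed form. With such links the dynamics are coupled and nonlinear. A fixed-point argument still gives a state in which inflows equal outflows, but it does not show that the market goes there.

We show that incentives supply what is missing. Marginal values decrease with inventory, so optimal trades can be chosen to preserve the order of inventories. Moreover, a middleman values an item only if it can reach a consumer. Together these properties make the market forget its initial stock at a rate that does not depend on the population. Theorem~\ref{thm:main} concludes that, with one good, an equilibrium exists on every network, and it gives the rate of convergence.

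\subsection*{Large finite markets}

In a finite market an agent can watch the aggregate stock, wait for a favorable fluctuation, or try to move the market. Theorem~\ref{thm:finite} bounds the value of all such deviations from the equilibrium that we construct. The bound holds at every history and is of order $k^{-1/2}$ at typical ones. It also covers equilibria with endogenous delay, in which agents randomize.

\subsection*{Contrast with two goods}

When two goods compete for storage, each can block the other. Theorem~\ref{thm:two} gives a symmetric network in which bargaining forces a single trading pattern, and the stock generated by that pattern does not concentrate on any state. Hence no limit stationary equilibrium exists there.

\subsection{Related Work}

The search approach to intermediation goes back to \citet{RW87}. The closest work is \citet{NSB13}, whose model and solution concept we use. The later article \citet{NSB16} studies delay and the segmentation of markets with patient agents. Chains of middlemen on a line appear in \citet{WW14} and \citet{Ng12}. The latter shows that a limit stationary equilibrium can fail to exist under a different matching rule. \citet{Ma18} follows the resale of a single item through a network, and \citet{HLW20} study intermediation chains in a continuum of dealers. Existence theorems such as those of \citet{LN15} and \citet{Ma17} define a steady state by balance equations. The concept used here also requires convergence of the finite markets. We know of no earlier existence theorem for it on general networks.

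Several of our tools come from other work. That bargaining over quantities preserves concavity of values is used by \citet{AL15}. The order-preserving coupling is the standard one for misanthrope processes \citep{CT85,GS10}, and we combine it with path coupling \citep{BD97}. With unit capacities and fixed trading probabilities, our fluid dynamics are of ribosome flow type. Their stability has been studied on lines by \citet{MT12} and on strongly connected graphs by \citet{SALV22}. We work directly with the finite stochastic system, and compare it with a product measure in the spirit of Stein's method \citep{Yi16}.

That stationary mean field equilibria are approximate equilibria of large games is a familiar principle; see \citet{AJW15}. Our example with two goods is a relative of the bridge model of \citet{EFGM95}. Its logarithmic Lyapunov function follows the theory of stochastic persistence \citep{Be18}.

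Section 2 sets up the game, and Section 3 states the existence theorem. Section 4 treats incentives in the finite game. Section 5 considers patient agents and two goods, and Section 6 concludes. Proofs are in the Appendix.

\section{The Model}\label{sec:model}

\subsubsection*{Trading Network:}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite directed graph without loops. Its nodes are divided into producers $\mathcal P$, middlemen $\mathcal M$ and consumers $\mathcal C$. No edge enters $\mathcal P$ and no edge leaves $\mathcal C$. There is no other restriction on the graph.

There is one indivisible good. Node $i$ has $N_i\ge1$ agents, each able to store $K_i\ge 1$ items, where $K_i=1$ for producers and consumers. A producer enters the market with one item and a consumer with none. A consumer at $c$ values an item at $V_c\ge0$. We put $V_i=0$ for $i\notin\mathcal C$ and $\bar V=\max_iV_i$. Edge $(i,j)$ has a cost $C_{ij}\ge0$ per item and a maximal lot size $Q_{ij}\ge1$. If the seller holds $a$ items and the buyer $b$, the \emph{feasible} quantities are the integers
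\[
0\le q\le\min\{Q_{ij},\,a,\,K_j-b\}.
\]

\subsubsection*{The Bargaining Process:}

Time is discrete, and the discount factor is $\delta\in(0,1)$. Each period runs as follows.

{\bf Step 1.} One event is drawn. It is a meeting on edge $(i,j)$ with probability $\pi_{ij}>0$, or a loss at $m\in\mathcal M$ with probability $\sigma_m\ge0$. These probabilities sum to one. We put $\sigma_i=0$ for $i\notin\mathcal M$.

{\bf Step 2.} In a loss, an agent at $m$ and a number $l\in\{1,\dots,K_m\}$ are drawn uniformly. The agent loses one item if he holds at least $l$.

{\bf Step 3.} In a meeting, one agent is drawn uniformly from each end of the edge, and a fair coin picks the proposer. He may offer a feasible quantity $q\ge1$ and a price, which the other accepts or rejects. If they trade, the seller pays the cost $qC_{ij}$.\footnote{Charging the cost to the proposer, as in \citet{NSB13}, only shifts the price.}

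{\bf Step 4.} Producers and consumers who have traded are replaced by clones. A departing consumer receives $V_c$ at the start of the next period. Middlemen stay forever.

All inventories and all past play are observed. We call this game $\Gamma$. The model of \citet{NSB13} is the case with $K_i=1$, $\sigma_m=0$ and no edge inside $\mathcal M$.

\subsubsection*{Replicated Economy:}

The game $\Gamma^k$ has $kN_i$ agents at node $i$ and discount factor $\delta^{1/k}$. Thus $k$ periods make one unit of time. We write $r=\ln(1/\delta)$.

\section{Solution Concept And Existence Of Equilibrium}

\subsection{Limit stationary equilibrium}

\begin{definition}
A \emph{state} $\mu$ assigns to each $m\in\mathcal M$ a probability distribution $\mu_m$ on $\{0,\dots,K_m\}$. We also set $\mu_p(1)=1$ for producers and $\mu_c(0)=1$ for consumers. A \emph{configuration} $x$ of $\Gamma^k$ lists the inventory $x_s$ of every middleman $s$, and $\hat\mu(x)$ is its empirical state.
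\end{definition}

We use the distances $|x-y|=\sum_s|x_s-y_s|$ and $\|\mu-\mu'\|=\sum_{m,a}|\mu_m(a)-\mu'_m(a)|$.

Let $u_i(a)$ be the payoff of an agent at $i$ who holds $a$ items, and let $v_i(a)=u_i(a)-u_i(a-1)$ be his marginal value. The surplus from a trade and the best feasible surplus are
\[
z_{ij}(a,b,q)=u_i(a-q)-u_i(a)+u_j(b+q)-u_j(b)-qC_{ij},\qquad S_{ij}(a,b)=\max_q z_{ij}(a,b,q).
\]
The proposer takes the whole surplus. An agent's expected gain per unit of time is therefore
\[
G_i(a;\mu)=\sum_{j:(i,j)\in\mathcal E}\frac{\pi_{ij}}{2N_i}\sum_b\mu_j(b)S_{ij}(a,b)
+\sum_{h:(h,i)\in\mathcal E}\frac{\pi_{hi}}{2N_i}\sum_b\mu_h(b)S_{hi}(b,a)
-\frac{\sigma_i\,a}{N_iK_i}\,v_i(a),
\]
where the last term is zero for $a=0$. The payoff equations are
\begin{equation}\label{eq:bell}
r\,u_i(a)=G_i(a;\mu)+rV_i\,a\qquad(i\in\mathcal V,\ 0\le a\le K_i).
\end{equation}
They include $u_p(0)=0$ and $u_c(1)=V_c$. In the model of \citet{NSB13} they are the limiting equations given there.

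A strategy is \emph{stationary} if it depends only on the current meeting: the edge, the two inventories, the roles and the offer. A stationary profile determines the probability $\lambda_{ij}(q\mid a,b)$ that $q$ items change hands, and hence a Markov chain $X_t$ of configurations.

A middleman node is \emph{idle} if its agents never buy, that is, $\lambda_{hm}(0\mid a,b)=1$ for all incoming edges and all $a,b$. The other middleman nodes are \emph{active}. Idle nodes start empty, so the chain runs on the set $\Omega_k$ of configurations with no stock at idle nodes.\footnote{The original model needs such a convention too. At a node that neither buys nor sells, any initial stock stays forever, and the formula for $\mu_m$ in \citet{NSB13} reads $0/0$.}

\begin{definition}\label{def:lse}
A stationary profile is a \emph{limit stationary equilibrium}, with state $\mu$ and payoffs $u$, if
\begin{itemize}
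\item[(i)] $u$ solves \eqref{eq:bell};
\item[(ii)] $\lambda_{ij}(q\mid a,b)>0$ only if $z_{ij}(a,b,q)=S_{ij}(a,b)$; and
\item[(iii)] for each $k$ the chain has a unique stationary distribution on $\Omega_k$, and the law of $\hat\mu$ under it converges to the point mass at $\mu$ as $k\to\infty$.
\end{itemize}
\end{definition}

Prices are set as follows. Call an agent's net receipts plus the change in his $u_i$ his \emph{gain}. The proposer draws $q$ from $\lambda_{ij}(\cdot\mid a,b)$. If $q\ge1$, he offers it at the price that gives the responder zero gain. The responder accepts exactly the offers that give him a nonnegative gain.

\subsection{Existence of a limit stationary equilibrium}

Throughout, $D$ and $\gamma$ denote positive constants that may change from line to line. Unless stated otherwise, they may depend on the game and the equilibrium. They never depend on $k$, on time or on the configuration.

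\begin{theorem}\label{thm:main}
Every game $\Gamma$ of Section~\ref{sec:model} has a limit stationary equilibrium. It can be chosen so that, for all $k\ge1$, $t\ge0$ and $X_0\in\Omega_k$,
\begin{equation}\label{eq:rate}
\E\,\|\hat\mu(X_t)-\mu\|\le D\big(e^{-\gamma t/k}+k^{-1/2}\big).
\end{equation}
\end{theorem}
\proof See Appendix~\ref{app:main}.

{\it Remark:} The order $k^{-1/2}$ is best possible. Take a line with one middleman node, unit capacity, no costs, no losses and $V_c>0$. All feasible trades take place, and the stationary number of middlemen with an item is binomial.

\subsection{Convergence of the state of the trading process}

We now isolate the trading patterns for which convergence can be proved. A \emph{plan} $\tau$ specifies a feasible quantity $\tau_{ij}(a,b)$ for every edge and every pair of inventories. Edge $(i,j)$ is \emph{open} in $\tau$ if $\tau_{ij}(1,0)=1$.

\begin{definition}
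A plan is \emph{draining} if it has the following two properties.
\begin{itemize}
\item On every edge, the inventories after trade, $a-\tau_{ij}(a,b)$ and $b+\tau_{ij}(a,b)$, are nondecreasing in $a$ and in $b$.
\item From every middleman node $m$ with $\tau_{hm}\not\equiv0$ for some $h$, a path of open edges leads to a consumer node.
\end{itemize}
\end{definition}

A lottery $\lambda$ over plans defines trading probabilities: in each meeting the proposer draws a plan afresh and offers the quantity it prescribes.

Consider an event $e$ that involves node $m$. Draw the inventories of its participants independently from $\mu$, and let $\mu_m^e$ be the law of the inventory of the participant from $m$ after the event. Put
\begin{equation}\label{eq:F}
F_m(\mu,\lambda)=\sum_{e\text{ involving }m}\Pr(e)\,(\mu_m^e-\mu_m).
\end{equation}
The state $\mu$ is \emph{balanced} for $\lambda$ if $F_m=0$ for all $m\in\mathcal M$. Let $\nu$ be the law of a configuration in which inventories are independent, with law $\mu_m$ at node $m$.

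\begin{lemma}\label{lem:conv}
Let $\lambda$ be a lottery over draining plans. Let $\mu$ be balanced for $\lambda$ and have no stock at idle nodes. Let $P$ be the transition operator on $\Omega_k$. For all $k\ge1$, $t\ge0$, $x,y\in\Omega_k$ and all $1$-Lipschitz $f$,
\begin{align}
|P^tf(x)-P^tf(y)|&\le De^{-\gamma t/k}\,|x-y|,\label{eq:forget}\\
|\nu(P^tf)-\nu(f)|&\le D\sqrt k.\label{eq:chaos}
\end{align}
Consequently \eqref{eq:rate} and condition (iii) of Definition~\ref{def:lse} hold.
\end{lemma}
\proof See Appendix~\ref{app:conv}.

We call a limit stationary equilibrium \emph{regular} if its $\lambda$ and $\mu$ satisfy the hypotheses of this lemma. The proof of Theorem~\ref{thm:main} produces a regular equilibrium.

\section{Incentives In The Finite Game}

Definition~\ref{def:lse} computes payoffs as if the state were frozen at $\mu$. The next result measures the resulting error in $\Gamma^k$, where a deviation may depend on the whole history.

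\begin{theorem}\label{thm:finite}
Suppose that the agents in $\Gamma^k$ follow a regular equilibrium with state $\mu$ and payoffs $u$. Consider any history, on or off the path of play, with current configuration $x$. No agent can raise his expected continuation payoff by more than
\[
D\big(\|\hat\mu(x)-\mu\|+k^{-1/2}\big)
\]
through a unilateral deviation. At the start of a period, the continuation payoff of an agent at $i$ with inventory $a$ differs from $u_i(a)$ by at most the same amount.
\end{theorem}
\proof See Appendix~\ref{app:finite}.

{\it Remark:} If the initial configuration is drawn from the stationary distribution, the profile is thus a $Dk^{-1/2}$-Nash equilibrium of $\Gamma^k$. By \eqref{eq:rate}, from any start in $\Omega_k$ the expected gain from deviating falls to this order after $O(\log k)$ units of time.

\section{Patient Agents And Several Goods}

\subsection{Cheapest routes}

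A \emph{route} is a simple directed path from a producer node to a consumer node. Its cost is the sum of the costs of its edges. It is \emph{used} if $\lambda_{ij}(1\mid1,0)>0$ on each of its edges. The next result extends Theorem 5.1 of \citet{NSB13} to routes of any length and adds a rate.

\begin{theorem}\label{thm:patient}
Suppose that all capacities equal one and there are no losses. There is a constant $D$, independent of $\delta$, such that in every limit stationary equilibrium and for every route $R$ from $p$ to $c$,
\[
u_p(1)+u_c(0)\ge V_c-\mathrm{cost}(R)-D\ln(1/\delta).
\]
If $\delta$ is close enough to $1$, every used route is a cheapest route between its endpoints.
\end{theorem}
\proof See Appendix~\ref{app:patient}.

\subsection{Two goods}

Now let there be two goods, $A$ and $B$. Producers at $p_A$ make $A$. Consumers at $c_A$ buy only $A$ and value it at $1$. The nodes $p_B$ and $c_B$ are defined likewise. A middleman holds nothing, one $A$ or one $B$, and can buy only when he holds nothing. There are no costs and no losses. Equations \eqref{eq:bell} and Definition~\ref{def:lse} apply with these three inventory states.

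There are two middleman nodes, $1$ and $2$, and each of the six nodes has $N$ agents. Meeting probabilities are proportional to the following weights.
\begin{center}
\begin{tabular}{l|c}
Edges & Weight of each\\\hline
$(p_A,1),\ (p_B,2)$ & $4$\\
$(1,2),\ (2,1)$ & $24$\\
$(2,c_A),\ (1,c_B)$ & $1$\\
$(p_A,2),\ (p_B,1),\ (1,c_A),\ (2,c_B)$ & $\varepsilon$
\end{tabular}
\end{center}

\begin{theorem}\label{thm:two}
Fix a sufficiently small $\varepsilon>0$ and any $\delta\in(0,1)$. For all sufficiently large $N$, this game has no limit stationary equilibrium.
\end{theorem}
\proof See Appendix~\ref{app:two}.

{\it Remark:} Good $A$ travels from $1$ to $2$, and $B$ travels the other way. An excess of $A$ fills node $2$ and keeps $B$ from entering, which makes the symmetric steady state unstable. \citet{NSB13} note that their analysis extends to several goods. That remark concerns networks without links between middlemen, and the example does not contradict it.

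\section{Conclusions And Future Work}

With one good, a limit stationary equilibrium exists on every network, with finite inventories and losses. It can be chosen so that the finite markets converge to it at the optimal order in $k$ and their agents have little reason to deviate. With two goods, existence can fail.

Two questions remain. We have not shown that exact equilibria of $\Gamma^k$ converge to limit stationary equilibria. Also, our two-good example uses symmetry, and we do not know whether existence fails on an open set of parameters.

\section{APPENDIX}

\subsection{Proof of Lemma~\ref{lem:conv}}\label{app:conv}

{\it Step 1: a coupling.} In each period draw the event, the participants, a plan from $\lambda$ and, for a loss, the number $l$. These draws define a random map $\Phi$ on configurations. We run all copies of the chain with the same maps.

Let $y$ be $x$ with one extra item. In a trade, both new inventories are nondecreasing in the old ones, and their sum is conserved if we count a departing producer or consumer. A loss acts by $a\mapsto a-\mathbf 1\{a\ge l\}$. In both cases $\Phi(y)$ is $\Phi(x)$ with at most one extra item. Any two configurations are joined by $|x-y|$ unit steps, so
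\begin{equation}\label{eq:nonexp}
|\Phi(x)-\Phi(y)|\le|x-y|
\end{equation}
for all configurations, whether or not they lie in $\Omega_k$.

{\it Step 2: emptying an agent.} Consider the edges that are open in some plan of positive probability. From each active node they contain a path to a consumer node, and all middleman nodes on that path are active. For each active $m$, fix the next node $j(m)$ on a shortest such path. Also fix a plan $\tau^m$ of positive probability in which $(m,j(m))$ is open. By monotonicity, under $\tau^m$ a nonempty agent at $m$ sells at least one item to an empty agent at $j(m)$.

For an agent $s$ at $m$, define a sequence of meetings $\mathrm{Empty}(s)$ recursively.
\begin{itemize}
\item If $j(m)\in\mathcal C$, then $s$ meets a consumer at $j(m)$ under $\tau^m$, $K_m$ times.
\item Otherwise repeat the following $K_m$ times. Choose an agent $s'$ at $j(m)$, run $\mathrm{Empty}(s')$, let $s$ meet $s'$ as seller under $\tau^m$, and run $\mathrm{Empty}(s')$ again.
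\end{itemize}
By induction on the distance to $\mathcal C$, every middleman who takes part ends with no stock, whatever the initial configuration. The length of the sequence does not depend on $k$.

{\it Step 3: proof of \eqref{eq:forget}.} Let $x,y\in\Omega_k$ differ by one item, held by agent $s$. Take $k$ large, and choose a previously unused agent at every choice in $\mathrm{Empty}(s)$. Suppose the sequence has $L$ meetings and uses $n$ middlemen besides $s$. Each of these is the buyer in exactly one meeting. So $n$ meetings are between middlemen, and $L-n$ are with consumers.

There are at least $\gamma k^{L+n}$ ways to choose the $n$ agents and $L$ of the first $k$ periods. For each choice, consider the event that the prescribed meetings and plans occur, in order, in these periods, and that none of the $n+1$ agents is drawn in any other of the first $k$ periods. A given agent is drawn in a period with probability at most $1/k$. Hence this event has probability at least
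\[
\gamma\,k^{-2n}\,k^{-(L-n)}\Big(1-\frac{n+1}{k}\Big)^k\ge\gamma' k^{-L-n}.
\]
Different choices give disjoint events. Indeed, the $n+1$ agents are those connected to $s$ by meetings between middlemen in the first $k$ periods. The $L$ periods are those in which they are drawn, and the order of the meetings determines their roles. The union of the events therefore has probability at least some $\eta>0$ that does not depend on $k$, $s$ or $x$.

On this union, the $n+1$ agents end empty in both copies. The other agents never meet them, and so have equal inventories in both copies. Thus the copies agree after $k$ periods. Summing over unit steps and using \eqref{eq:nonexp}, we get $\E|X_k-Y_k|\le(1-\eta)|x-y|$ for all $x,y\in\Omega_k$. Iteration gives \eqref{eq:forget} for all $k$ above some $k_0$.

For each $k\le k_0$, run $\mathrm{Empty}(s)$ for all agents at active nodes in turn, reusing agents as needed. This finite sequence has positive probability and sends all of $\Omega_k$ to the empty configuration. With \eqref{eq:nonexp}, this gives \eqref{eq:forget} for these finitely many $k$ after adjusting the constants.

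{\it Step 4: proof of \eqref{eq:chaos}.} If $\mu_m(a)=0$, balance forces $\mu_m^e(a)=0$ for every event $e$ of positive probability. So, starting from $\nu$, the joint law of the middlemen in an event has a density after the event with respect to their law before it. This density does not depend on $k$. For a meeting of two middlemen, write it as
\[
1+\varphi_e(a)+\psi_e(b)+\chi_e(a,b),
\]
where $\varphi_e$ and $\psi_e$ have mean zero, and $\chi_e$ has conditional mean zero given either argument. The terms $\varphi_e,\psi_e$ are the relative changes $(\mu^e_m-\mu_m)/\mu_m$ of the two marginals. For an event with one middleman, the density is one plus a term of this kind.

Average over events and participants. The terms that depend only on an agent $s$ at $m$ add up to $F_m(x_s)/(kN_m\mu_m(x_s))=0$. Therefore
\[
\frac{d(\nu P)}{d\nu}(x)-1=\sum_{e=(m,m')\in\mathcal E\cap\mathcal M^2}\frac{\pi_e}{k^2N_mN_{m'}}\sum_{s\text{ at }m}\ \sum_{s'\text{ at }m'}\chi_e(x_s,x_{s'}).
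\]
For a fixed edge, the summands are bounded and orthogonal in $L^2(\nu)$. The right side thus has mean zero and $L^2(\nu)$ norm at most $D/k$. A $1$-Lipschitz $g$ has $\mathrm{Var}_\nu(g)\le Dk$ by the Efron--Stein inequality. By Cauchy--Schwarz,
\[
|\nu(Pg)-\nu(g)|\le Dk^{-1/2}.
\]
Apply this to $g=P^lf$, whose Lipschitz constant is bounded by \eqref{eq:forget}:
\[
|\nu(P^tf)-\nu(f)|\le\sum_{l=0}^{t-1}Dk^{-1/2}e^{-\gamma l/k}\le D\sqrt k.
\]

{\it Step 5: conclusion.} By \eqref{eq:forget}, the stationary distribution is unique. The function $f(x)=\frac k2\|\hat\mu(x)-\mu\|$ is $1$-Lipschitz, and $\nu(f)\le D\sqrt k$ by independence. Since $\Omega_k$ has diameter at most $Dk$, \eqref{eq:forget} and \eqref{eq:chaos} give
\[
P^tf(x)\le Dke^{-\gamma t/k}+D\sqrt k.
\]
This is \eqref{eq:rate}. Letting $t\to\infty$ and then $k\to\infty$ gives (iii).\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

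{\it Step 1: concave payoffs.} Let $\mathcal U$ be the compact convex set of vectors $v$ with
\[
\bar V\ge v_i(1)\ge\dots\ge v_i(K_i)\ge0\quad\text{for all }i.
\]
We show that, for each state $\mu$, \eqref{eq:bell} has a unique solution $u^\mu$ with marginal values in $\mathcal U$, and that $u^\mu$ is continuous in $\mu$.

The quantities $S$ and $G$ depend on $u$ only through $v$. For $v\in\mathcal U$, put $u_i(a)=\sum_{l\le a}v_i(l)$ for the moment. We claim that each of the following three functions has increments that are nonincreasing, lie in $[0,\bar V]$, and are $1$-Lipschitz in $v$ for the maximum norm.

\emph{Selling:} $a\mapsto u_i(a)+S_{ij}(a,b)$. Let $n=\min\{Q_{ij},K_j-b\}$. The function is the sum of the $a$ largest entries of the list
\[
v_i(1),\dots,v_i(K_i),\quad v_j(b+1)-C_{ij},\dots,v_j(b+n)-C_{ij}.
\]
Its increment at $a$ is the $a$th largest entry, which lies in $[v_i(a),\bar V]$.

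\emph{Buying:} $b\mapsto u_j(b)+S_{ij}(a,b)$. Let $n=\min\{Q_{ij},a\}$. Up to a constant, the function is the sum of the $b+n$ largest entries of
\[
v_j(1),\dots,v_j(K_j),\quad v_i(a-n+1)+C_{ij},\dots,v_i(a)+C_{ij}.
\]
Buying $q$ items corresponds to taking $b+q$ entries from the first group and $n-q$ from the second. The increment at $b\ge1$ is the $(b+n)$th largest entry, which lies in $[0,v_j(b)]$. In both cases the claim follows because order statistics are ordered and $1$-Lipschitz.

\emph{Loss:} $a\mapsto u_i(a)-(a/K_i)v_i(a)$. Dropping the index $i$, the increment at $a$ is
\[
\Big(1-\frac aK\Big)v(a)+\frac{a-1}{K}\,v(a-1).
\]
The coefficients are nonnegative and sum to at most one. For $a<K$, this increment exceeds the next one by
\[
\Big(1-\frac{a+1}K\Big)\big(v(a)-v(a+1)\big)+\frac{a-1}K\big(v(a-1)-v(a)\big)\ge0.
\]
Terms with a zero coefficient are omitted. This proves the claim.

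The weights in $G_i$ sum to at most one, so $u_i+G_i$ is a convex combination of $u_i$ and functions of these three kinds. Hence
\[
(T_\mu v)_i(a)=\frac{v_i(a)+G_i(a;\mu)-G_i(a-1;\mu)+rV_i}{1+r}
\]
maps $\mathcal U$ into itself and is a contraction with modulus $1/(1+r)$. It is continuous in $\mu$, so its unique fixed point is too. The fixed-point equation is the difference form of \eqref{eq:bell}. Setting $u_i^\mu(0)=G_i(0;\mu)/r$ gives the solution.

{\it Step 2: an optimal draining plan.} Fix $\mu$, and let $v$ be the marginal values of $u^\mu$. Call a plan \emph{optimal} if $z_{ij}(a,b,\tau_{ij}(a,b))=S_{ij}(a,b)$ for all edges and all $a,b$. Call $l\ge1$ \emph{profitable} at $(a,b)$ if it is a feasible quantity and
\[
v_j(b+l)-v_i(a-l+1)-C_{ij}>0.
\]
The left side is the surplus from the $l$th item and is nonincreasing in $l$. So the plan $\tau$ that trades the number of profitable $l$ is optimal.

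If $l$ is profitable at $(a,b)$, it is profitable at $(a+1,b)$ and at $(a,b-1)$, whenever these are valid inventories. If also $l\ge2$, then $l-1$ is profitable at $(a-1,b)$ and at $(a,b+1)$. Hence $\tau_{ij}(a+1,b)-\tau_{ij}(a,b)$ and $\tau_{ij}(a,b)-\tau_{ij}(a,b+1)$ belong to $\{0,1\}$. This is the first property of a draining plan.

A middleman node $m$ that buys under $\tau$ has $v_m(1)>0$. For any middleman node with $v_m(1)>0$,
\[
0<r\,v_m(1)=G_m(1;\mu)-G_m(0;\mu).
\]
The buying terms contribute at most zero, since $S_{hm}(b,1)\le S_{hm}(b,0)$ by concavity. So does the loss term. Therefore $S_{mj}(1,b)>0$ for some $j$ and $b$, and
\begin{equation}\label{eq:up}
v_j(1)\ge v_j(b+1)>v_m(1)+C_{mj}.
\end{equation}
Thus $(m,j)$ is open and $v_j(1)>v_m(1)$. Repeating the argument gives a path of open edges along which $v(1)$ strictly increases. It must end at a consumer node. So $\tau$ is draining.

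{\it Step 3: a fixed point.} The set of draining plans is finite. On pairs consisting of a state and a lottery over this set, consider the correspondence
\[
(\mu,\lambda)\longmapsto\{\mu+F(\mu,\lambda)\}\times\{\text{lotteries over draining plans that are optimal for }u^\mu\}.
\]
By \eqref{eq:F}, $\mu_m+F_m$ is a convex combination of probability distributions, and it is continuous in $(\mu,\lambda)$. The second factor is convex, and it is nonempty by Step 2. Its graph is closed because $u^\mu$ is continuous. Kakutani's theorem gives a fixed point $(\mu,\lambda)$. There $\mu$ is balanced for $\lambda$, and (i) and (ii) hold with $u=u^\mu$.

{\it Step 4: idle nodes.} The fixed point may leave stock at idle nodes. We show that this stock can be removed.

First, $\mu_m(0)>0$ at every active node. Use induction along the successors $j(m)$ of Appendix~\ref{app:conv}, so that $\mu_{j(m)}(0)>0$. Suppose the least inventory $a$ in the support of $\mu_m$ were positive. An agent holding $a$ would sell to an empty agent at $j(m)$ with positive probability. Then $F_m(a')>0$ for some $a'<a$, contrary to balance.

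Now let $m$ be idle, and let $\tau$ be any plan in the support of $\lambda$. On edges into $m$ we have $\tau_{hm}\equiv0$, and so $S_{hm}\equiv0$. Balance keeps the mean stock at $m$ constant, so its expected sales are zero. Let $\mu_m(a)>0$ and $(m,j)\in\mathcal E$. If $j$ is active or a consumer node, then $\mu_j(0)>0$. Hence $\tau_{mj}(a,0)=0$, and monotonicity gives $\tau_{mj}(a,b)=0$ for all $b$. If $j$ is idle, the same holds by definition. In both cases $S_{mj}(a,\cdot)=0$, just as for $a=0$.

Replacing $\mu_m$ by the point mass at $0$ at all idle nodes therefore leaves every $G_i$ unchanged and preserves balance. Conditions (i) and (ii) still hold. Lemma~\ref{lem:conv} now gives (iii) and \eqref{eq:rate}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

First consider the start of a period, which we call period $0$. Put $d=\|\hat\mu(x)-\mu\|$. Fix an agent at node $i$ with an arbitrary strategy, and let $Y_t$ be the resulting configuration, with $Y_0=x$.

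{\it Step 1: the state stays close.} Draw $X_0$ from $\nu$, and permute its inventories within each node so as to minimize $|X_0-x|$. Then
\[
\E|X_0-x|\le Dk\,\E\|\hat\mu(X_0)-\hat\mu(x)\|\le D(kd+\sqrt k).
\]
Run $X_t$ with the same draws as $Y_t$, but with everyone conforming. The permutation does not affect the law of the process $\hat\mu(X_t)$. So \eqref{eq:chaos} gives $\E\|\hat\mu(X_t)-\mu\|\le Dk^{-1/2}$ for all $t$.

When our agent is not drawn, $|X_t-Y_t|$ does not increase, by \eqref{eq:nonexp}. He is drawn with probability at most $1/k$, and then the distance increases by at most $D$. Thus
\begin{equation}\label{eq:close}
\E\|\hat\mu(Y_t)-\mu\|\le D\big(d+k^{-1/2}+t/k^2\big).
\end{equation}

{\it Step 2: payoffs.} Let $\beta=\delta^{1/k}$. Let $a_t$ be the agent's inventory at the start of period $t$, and $g_t$ his net receipts in that period. These are bounded above uniformly, since the others conform. Let $T$ be the first period in which he is no longer in the market, with $T=\infty$ if he never leaves. Because $u_p(0)=0$ and $u_c(1)=V_c$, his payoff minus $u_i(a_0)$ equals
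\begin{equation}\label{eq:tele}
\sum_{t<T}\beta^t\big[g_t+\beta u_i(a_{t+1})-u_i(a_t)\big].
\end{equation}
As a responder, he has zero gain whether he accepts or rejects. As a proposer, his gain is at most the surplus $S$ of the meeting, and equals it if he conforms. Conditional on the history at the start of a period $t<T$, it follows that
\[
\E\big[g_t+u_i(a_{t+1})-u_i(a_t)\big]\le\frac1k\,G_i\big(a_t;\hat\mu(Y_t)\big),
\]
with equality if he conforms.

While he is in the market, $V_ia_t=0$, so $G_i(a_t;\mu)=ru_i(a_t)$. The function $G_i$ is Lipschitz in the state. Also $1-\beta=r/k+O(k^{-2})$, and $a_{t+1}\ne a_t$ with probability at most $1/k$. Hence the conditional expectation of the bracket in \eqref{eq:tele} is at most
\[
\frac Dk\|\hat\mu(Y_t)-\mu\|+\frac D{k^2}.
\]
If he conforms, its absolute value obeys the same bound. Now use \eqref{eq:close}, $\sum_t\beta^t\le Dk$ and $\sum_tt\beta^t\le Dk^2$. Every strategy yields at most $u_i(a_0)+D(d+k^{-1/2})$, and conforming yields at least $u_i(a_0)-D(d+k^{-1/2})$.

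Finally, consider a history inside a period. The empirical state moves by at most $D/k$ before the next period, where the bounds just proved apply. So, up to an error $D(d+k^{-1/2})$, the best continuation and the conforming continuation both value the current move by its gain. The prescribed move maximizes that gain, also after an unexpected offer.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:patient}}\label{app:patient}

Write $v_i=v_i(1)$ and $z_{ij}=v_j-v_i-C_{ij}$. With unit capacities, $T_\mu$ is a contraction on all of $\mathbb R^{\mathcal V}$. Indeed, the selling and buying increments are $v_i$, $\max\{v_i,v_j-C_{ij}\}$ or $\min\{v_i,v_h+C_{hi}\}$. So in every equilibrium $u=u^\mu$, and $0\le v_i\le\bar V$. The expected one-period change in the number of holders at $m$ is $F_m(\hat\mu,\lambda)(1)$. Its stationary expectation vanishes, so (iii) implies that $\mu$ is balanced.

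Let $\pi_*=\min\pi_{ij}$. If $m\in\mathcal M$ has $v_m>0$, then \eqref{eq:up} gives an edge $(m,j)$ with $z_{mj}>0$. Feasible trades on it always take place. Balance gives $\pi_*\mu_m(1)\mu_j(0)\le\mu_m(0)$, and so $\mu_m(0)\ge\pi_*\mu_j(0)/2$. Following such edges to a consumer node, we find that
\[
\mu_j(0)\ge\theta:=(\pi_*/2)^{|\mathcal M|}\quad\text{for every }j\notin\mathcal P\text{ with }v_j>0.
\]
For $i\notin\mathcal C$, equation \eqref{eq:bell} gives
\[
\sum_j\pi_{ij}\mu_j(0)z_{ij}^+=2N_irv_i+\sum_h\pi_{hi}\mu_h(1)z_{hi}^+.
\]
If $z_{ij}>0$ then $v_j>0$. Hence $\pi_*\theta\max_jz_{ij}^+\le2N_ir\bar V+\max_hz_{hi}^+$, where an empty maximum is zero. The edges with $z_{ij}>0$ form an acyclic graph, because $v$ increases along them. Induction along this graph gives $z_{ij}\le Dr$ on every edge, with $D$ independent of $\delta$ and of the equilibrium.

Summing along a route $R$ gives $v_c-v_p\le\mathrm{cost}(R)+Dr$. This is the first claim, since $u_p(1)+u_c(0)=V_c-(v_c-v_p)$. On a used route $R'$ from $p$ to $c$, every $z_{ij}$ is nonnegative. So $\mathrm{cost}(R')\le v_c-v_p\le\mathrm{cost}(R)+Dr$. There are finitely many routes, and the second claim follows for small $r$.\hfill$\square$

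\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

Let $0<\varepsilon<1$. Let $W=58+4\varepsilon$ be the total weight, and put $\rho=2NWr$. Suppose that an equilibrium with state $\mu$ exists.

{\it Step 1: the trading pattern is forced.} All payoffs are nonnegative. Let $U$ be the largest of them, leaving out the values $u_c(1)=1$. Every surplus is at most $1+2U$, so \eqref{eq:bell} gives $\rho U\le W(1+2U)$. Thus $U=O(1/\rho)$ as $\rho\to\infty$, uniformly in $\mu$. A sale to a consumer then has surplus $1+O(1/\rho)$, and every other trade has surplus $O(1/\rho)$. Substituting in \eqref{eq:bell},
\[
u_2(A),\,u_1(B)=\frac1\rho+O(\rho^{-2}),\qquad u_1(A),\,u_2(B)=\frac\varepsilon\rho+O(\rho^{-2}),
\]
while producers and empty middlemen have payoffs $O(\rho^{-2})$.

For large $N$ this fixes the sign of every surplus. All feasible trades with producers and consumers take place. Good $A$ always moves from $1$ to $2$ when it can, and never back. Good $B$ does the reverse.

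{\it Step 2: the state is symmetric.} Put $n=kN$. Let $a_m,b_m,e_m$ be the fractions of agents at $m$ who hold $A$, $B$ and nothing. For a function $f$ of the configuration, put $\LL f=nW(Pf-f)$. Then
\begin{align*}
\LL a_1&=4e_1-24a_1e_2-\varepsilon a_1,&\LL a_2&=24a_1e_2+\varepsilon e_2-a_2,\\
\LL b_2&=4e_2-24b_2e_1-\varepsilon b_2,&\LL b_1&=24b_2e_1+\varepsilon e_1-b_1.
\end{align*}
The empty configuration can be reached from every other, so the stationary distribution is unique. It is therefore invariant under exchanging $1$ with $2$ and $A$ with $B$. Under it, each $\LL f$ has mean zero. So $\mu$ is symmetric, and the four right sides vanish at $\mu$.

For any state, put $s=(a_1+b_2)/2$ and $e=(e_1+e_2)/2$. At $\mu$,
\[
4e=(24e+\varepsilon)s,\qquad(24s+\varepsilon)e=1-s-e.
\]
The first equation gives $s\le1/6$. The second then gives $e\ge5/(6(5+\varepsilon))$. It follows that all solutions tend to $s=e=1/6$ as $\varepsilon\to0$.

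{\it Step 3: the symmetric state repels.} Define
\[
x=a_1-b_2,\qquad y=a_2-b_1,\qquad Z=3x+2y,\qquad h=8(s+e)+\varepsilon/3.
\]
We have $e_1-e_2=y-x$ and $a_1e_2-b_2e_1=ex-s(y-x)$. At every state, therefore,
\begin{align*}
\LL y&=hZ-(1+2h+24s+\varepsilon)y,\\
\LL Z&=-(4+h)Z+(18+2h+24s-2\varepsilon)y.
\end{align*}
For $\xi=nyZ$ this gives $\LL\xi=n\Psi+\kappa$, where
\begin{align*}
\Psi&=hZ^2+(18+2h+24s-2\varepsilon)y^2-(5+3h+24s+\varepsilon)yZ,\\
\kappa&=2(a_2+b_1)+2\varepsilon(e_1+e_2)-24(a_1e_2+b_2e_1).
\end{align*}
The term $\kappa$ comes from the product of the jumps of $ny$ and $nZ$. This product is $-1$ for a trade between middlemen, and $2$ for any other trade that changes $y$.

At the symmetric state with $s=e=1/6$ and $\varepsilon=0$, we have $\kappa=4/3$, and the coefficients of $\Psi$ give the quadratic form
\[
\tfrac83Z^2+\tfrac{82}3y^2-17yZ.
\]
It is positive definite, since $4\cdot\frac83\cdot\frac{82}3=\frac{2624}9>289$. Fix $\varepsilon$ so small that the form is positive definite and $\kappa>0$ at every solution in Step 2. This choice does not depend on $N$ or $\delta$.

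Put $H=1+n(y^2+Z^2)$. There is then a neighborhood $O$ of $\mu$, independent of $k$, such that
\[
\LL\xi\ge\gamma H\ \text{ on }O,\qquad\LL\xi\ge\gamma H-D(1+|\xi|)\ \text{ everywhere}.
\]
The second inequality holds because the coefficients of $Z^2$ and $y^2$ in $\Psi$ are at least $\varepsilon/3$ and $16$.

{\it Step 4: the chain does not concentrate.} A one-period jump $\Delta$ of $\xi$ satisfies $|\Delta|\le D(|y|+|Z|+1/n)$. Hence $|\Delta|\le D$ and $nW\Delta^2\le DH$. For $R\ge1$, let $\phi(w)=\operatorname{arsinh}(w/R)$. Then $\phi'(w)=(R^2+w^2)^{-1/2}$ and $|\phi''|\le\phi'/R$. In particular, $\phi'$ changes by a bounded factor over one jump. Taylor's theorem gives
\[
\LL\phi(\xi)\ge\phi'(\xi)\big(\LL\xi-D'H/R\big),
\]
with $D'$ independent of $R$ and $k$. Fix $R$ with $D'/R\le\gamma/2$. Since $H\ge\max\{1,|\xi|\}$, we obtain
\[
\LL\phi(\xi)\ge\frac{\gamma}{2(R+1)}\ \text{ on }O,\qquad\LL\phi(\xi)\ge-2D\ \text{ everywhere}.
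\]
The stationary mean of $\LL\phi(\xi)$ is zero. So the stationary probability that $\hat\mu\in O$ is bounded away from one, uniformly in $k$. This contradicts (iii).\hfill$\square$

\end{document}
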